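# Interval binarsity: sharp and minimax optimal oracle inequalities for cut-point detection in the high-dimensional Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cox models whose log relative risk is approximated by a sum of step functions of $p$ continuous features, with unknown cut-points. For their binacox estimator, Bussy, Alaya, Jannot and Guilloux stated a Kullback–Leibler oracle inequality with leading constant 3, under a compatibility assumption that excludes fine grids. We prove an inequality with leading constant 1. It holds at every sparsity level, allows bins with as few as $O(\log(pn))$ observations, and involves only a population measure of dependence between features. We then replace total variation by a convex penalty built on interval indicators. The resulting estimator competes with every bounded additive step function, wherever its $K$ cut-points lie, with a remainder of order $K\log(pn)/n$. This rate is minimax optimal, whereas total variation with the same tuning can have error of order $\sqrt{\log(pn)/n}$ with two cut-points. Bounds for the individual effects and the cut-point locations follow.

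*Keywords.* Atomic norm; Cox model; Cut-point; Minimax rate; Sharp oracle inequality; Total variation

## 1 Introduction

A continuous biomarker often reaches the clinic in the form of a threshold rule. When thousands of markers are measured, the thresholds must be learned from censored survival times, together with the list of markers that matter. The subgroups delimited by these thresholds may be small, so a useful guarantee should not require the thresholds to be far apart. This paper determines how accurately such a model can be fitted, and gives a convex procedure with that accuracy.

**The cut-point detection problem.** The binacox of Bussy et al. (2018) cuts each feature into bins and penalizes the partial likelihood by the total variation of the bin coefficients, using the binarsity penalty of Alaya et al. (2019). Related procedures are due to Petersen et al. (2016), Wu and Witten (2019) and Safari et al. (2025). Rosenbaum et al. (2024) treat change points in the baseline hazard.

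The theory is most complete for a single feature. There, total variation attains nearly parametric rates when jumps of opposite signs are well separated (Dalalyan et al., 2017; Guntuboyina et al., 2020; Ortelli and van de Geer, 2021). A sharp inequality of this type holds for logistic loss (van de Geer, 2020). Without separation, total variation is suboptimal in Gaussian noise, while the nonconvex $\ell_0$ penalty is optimal (Fan and Guan, 2018).

**General framework.** Let $X\in(0,1]^p$ have continuous marginal distribution functions $F_j$. The event time $T$ and censoring time $U$ are independent given $X$. We observe $n\ge2$ independent copies of $(X,Z,\Delta)$, where $Z=T\wedge U$ and $\Delta=\mathbf 1(T\le U)$. Following Cox (1972), the conditional hazard of $T$ is $\lambda_0^\star(t)e^{f^\star(X)}$, with both factors unknown.

**High-dimensional survival analysis.** Oracle inequalities for lasso-type estimators in this model are given by Huang et al. (2013), Kong and Nan (2014), Bradic and Song (2015) and Lemler (2016). Gaïffas and Guilloux (2012) obtain sharp ones for additive hazards. The fast rates in these works rest on eigenvalue-type conditions for the dictionary. Such conditions deteriorate for threshold indicators, since neighbouring thresholds give almost identical columns.

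The closest result to ours is Theorem 1 of Bussy et al. (2018). With $d_j$ candidate cut-points for feature $j$ and $d=\sum_jd_j$, it reads, in the notation introduced below,
$$
KL_n(f^\star,\hat f)\le\inf_\beta\Big\{3KL_n(f^\star,f_\beta)+\frac{1024(f^\star_\infty+R+2)}{\kappa_\tau^2-\Xi_\tau}K(f_\beta)\,\omega^2\Big\}.\tag{1}
$$
Here $\beta$ has at most a prescribed number of jumps and $\omega^2$ is essentially $\log(p+d)/n$. The compatibility factor $\kappa_\tau$ of the binarized design is assumed to satisfy
$$
\kappa_\tau^2>\Xi_\tau\gtrsim K(f_\beta)\,(\max_jd_j)^2\sqrt{\log(p+d)/n}.\tag{2}
$$

**Main contribution.** We improve (1) in three steps.

1. For the binacox itself, we obtain leading constant 1 and dispense with (2).
2. For a new convex penalty, the remainder depends on the number of cut-points but not on their positions. The oracle may use cut-points outside the grid.
3. We prove a matching minimax lower bound, and show that the binacox with the same tuning misses it by a polynomial factor.

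To our knowledge, these are the first sharp and rate-optimal bounds for the high-dimensional Cox model with unknown cut-points. The main new tool is a deterministic inequality (Lemma 1) that takes the place of compatibility within each feature.

**Organization of the paper.** Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

**Notation.** $P_n$ is the empirical measure and $P$ the law of a new observation. We write $\|g\|_n^2=P_ng^2$, $\|g\|_2^2=Pg^2$, $\operatorname{Var}(g)=P(g-Pg)^2$ and $\operatorname{osc}(g)=\sup g-\inf g$. Intervals are of the form $(a,b]$, and $|I|$ is the length of $I$. The letter $C$ denotes numerical constants. Constants $C_\star$ depend only on the quantities $f^\star_\infty,\Lambda,c_Z$ of Assumption 1, and constants $C_R$ may also depend on $R$. All of them may change from line to line.

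## 2 Model and method

### 2.1 Cox model with cut-points

An *additive step function* is a function $f(x)=a+\sum_{j=1}^pf_j(x_j)$ in which each $f_j$ is constant on finitely many intervals partitioning $(0,1]$. Its cut-points are the jump locations of the $f_j$. We write $K(f)$ for their total number and $\mathcal S(f)$ for the set of features with at least one cut-point. Let $\mathcal F(R)$ be the set of such functions with $\sum_j\operatorname{osc}(f_j)\le R$.

The prediction bounds do not require $f^\star$ to be additive or piecewise constant.

### 2.2 Binarization

Fix a confidence parameter $c\ge1$, set
$$
L=\big\lceil12\,(c+\log(pn))\big\rceil,\qquad\rho=\sqrt{L/n},
$$
and suppose that $L\le n$. The range of feature $j$ is divided into consecutive intervals $I_{j,1},\dots,I_{j,d_j+1}$, called bins, which may depend on the data. Let $n_{j,l}$ be the number of observations in $I_{j,l}$.

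The grid is *admissible* if all $n_{j,l}\ge L$, and *fine* if in addition all $n_{j,l}\le2L$. Order statistics always provide a fine grid. We put
$$
f_\beta(x)=\sum_{j=1}^p\sum_{l=1}^{d_j+1}\beta_{j,l}\mathbf 1(x_j\in I_{j,l}).
$$

### 2.3 Estimation procedure

Let $\tau$ be the end of follow-up. Write $Y_i(t)=\mathbf 1(Z_i\ge t)$, $N_i(t)=\mathbf 1(Z_i\le t,\Delta_i=1)$ and $S_n(f,t)=P_n[Y(t)e^f]$. Up to a constant, the normalized negative partial log-likelihood is
$$
\ell_n(f)=-\frac1n\sum_{i=1}^n\int_0^\tau\{f(X_i)-\log S_n(f,t)\}\,dN_i(t).
$$
For $R>0$ we keep the parameter set of Bussy et al.,
$$
\mathcal B(R)=\Big\{\beta:\ \sum_j\|\beta_{j,\bullet}\|_\infty\le R,\quad\sum_ln_{j,l}\beta_{j,l}=0\text{ for all }j\Big\}.
$$
The estimator is $\hat f=f_{\hat\beta}$, where
$$
\hat\beta\in\operatorname*{argmin}_{\beta\in\mathcal B(R)}\{\ell_n(f_\beta)+\omega\,\Omega(\beta)\},\qquad\Omega(\beta)=\sum_j\Omega_j(\beta_{j,\bullet}).\tag{3}
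$$
We consider two penalties. *Total variation*, $\Omega_j(u)=\sum_l|u_l-u_{l-1}|$, gives the binacox. *Interval binarsity* is defined by
$$
\Omega_j(u)=\min\Big\{\sum_I|a_I|\sqrt{n_{j,I}/n}\ :\ u=a_0\mathbf 1+\sum_Ia_I\mathbf 1_I\Big\},\tag{4}
$$
where $I$ runs over the sets of consecutive bins and $n_{j,I}=\sum_{l\in I}n_{j,l}$.

Total variation charges an interior bump the same amount whatever its width. Penalty (4) charges it in proportion to the noise level on its support. It is an atomic norm (Chandrasekaran et al., 2012), whose dual on centered vectors is the multiresolution norm used by Davies and Kovac (2001). In the variables $a_I$, problem (3) is a weighted Cox lasso with linear constraints and at most $pn^2$ columns.

## 3 Theoretical guarantees

### 3.1 Oracle inequality for prediction

We use the same empirical Kullback–Leibler divergence as in (1):
$$
KL_n(f^\star,f)=\int_0^\tau P_n\Big[Y(t)e^{f^\star}\log\frac{e^{f^\star}S_n(f,t)}{e^{f}S_n(f^\star,t)}\Big]\lambda_0^\star(t)\,dt.
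$$
It is unchanged when a constant is added to $f$.

**Assumption 1.** $f^\star_\infty=\sup|f^\star|$ is finite, $\Lambda=\int_0^\tau\lambda_0^\star$ is positive and finite, and $\mathbb P(Z\ge\tau\mid X)\ge c_Z>0$ almost surely.

To measure dependence between features, let $\kappa(f)$ be the largest $\kappa\in[0,1]$ such that
$$
\kappa^2\sum_{j\in\mathcal S(f)}\operatorname{Var}(g_j)\le\operatorname{Var}\Big(\sum_{j=1}^pg_j\Big)\quad\text{for all step functions }g_j(x_j).\tag{5}
$$
This number involves neither the sample nor the grid. It equals 1 for independent features. For a Gaussian copula, $\kappa^2(f)$ is at least the smallest eigenvalue of the correlation matrix (Guo and Zhang, 2019). For Toeplitz correlations $r^{|j-k|}$ with $0\le r<1$, this gives $\kappa^2(f)\ge(1-r)/(1+r)$.

Next we define an effective sparsity $s(\beta)=\sum_js_j$. Suppose that block $j$ has $K_j$ jumps, with signs $\sigma_1,\dots,\sigma_{K_j}$, and put $\sigma_0=\sigma_{K_j+1}=0$. Let $q_k$ be the proportion of observations in its $k$th constant piece. Then
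$$
s_j=\begin{cases}K_j&\text{for interval binarsity},\\[2pt] K_j+\sum_{k=1}^{K_j+1}(\sigma_k-\sigma_{k-1})^2/q_k&\text{for total variation}.\end{cases}
$$

**Theorem 1.** *There is a numerical constant $A_0$ with the following property. Let Assumption 1 hold, let the grid be admissible, and let $\omega\ge A_0\rho$. With probability at least $1-5e^{-c}-e^{-nc_Z/8}$, for either penalty,*
$$
KL_n(f^\star,\hat f)\le\inf_{\beta\in\mathcal B(R)}\big\{KL_n(f^\star,f_\beta)+C_\star e^{2R}\,\Upsilon(\beta)\big\},\qquad\Upsilon(\beta)=\frac{s(\beta)\,\omega^2}{\kappa^2(f_\beta)}+\frac{e^{4R}c}{n}.\tag{6}
$$
*On the same event, for every $\varepsilon\in(0,1]$,*
$$
KL_n(f^\star,\hat f)\le\inf_{\beta\in\mathcal B(R)}\Big\{(1+\varepsilon)KL_n(f^\star,f_\beta)+C_\star\frac{1+R}{\varepsilon}\,\Upsilon(\beta)\Big\}.\tag{7}
$$

The proof is in Appendix A. Inequality (6) is the sharp form. Inequality (7) keeps the linear dependence on $R$ of (1) in the sparsity term. Because fine grids are allowed, the grid can be removed from the bound.

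**Corollary 1.** *Use interval binarsity, a fine grid and $\omega=A_0\rho$. On the event of Theorem 1,*
$$
KL_n(f^\star,\hat f)\le\inf_{f\in\mathcal F(R)}\Big\{KL_n(f^\star,f)+C_R\,\frac{K(f)+1}{\kappa^2(f)}\cdot\frac{c+\log(pn)}{n}\Big\}.
$$

Let us compare this with (1). If $\kappa_\tau$ is of constant order, as intended there, condition (2) forces $\max_jd_j\lesssim n^{1/4}$. A jump of fixed size in the middle of a bin then causes an approximation error of order at least $n^{-1/4}$. For a model with finitely many such jumps, Corollary 1 gives a total error of order $\log(pn)/n$. The factors $\log(pn)$ and $\log(p+d)$ have the same order whenever $p+d$ exceeds a fixed power of $n$.

Our proofs do not use (1), for two reasons. First, with the definition in the arXiv text, $\kappa_\tau=0$: a vector that is constant on one active block and zero elsewhere lies both in the cone and in the kernel of the covariance matrix. Second, the proof of (1) applies a martingale inequality to an integrand that depends on $\hat\beta$ and is therefore not predictable. Lemma 2(c) treats that term pathwise.

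### 3.2 Oracle inequality for estimation

When the cut-point model holds, we can compare $\hat f$ with $f^\star$ directly, over all features.

**Theorem 2.** *In the setting of Corollary 1, let $f^\star\in\mathcal F(R)$, $K^\star=K(f^\star)\ge1$ and $\kappa=\kappa(f^\star)>0$. On the event of Theorem 1,*
$$
KL_n(f^\star,\hat f)+\operatorname{Var}(\hat f-f^\star)\le C_R\frac{K^\star\rho^2}{\kappa^2},\qquad\sum_{j=1}^p\operatorname{Var}(\hat f_j-f_j^\star)^{1/2}\le C_R\frac{K^\star\rho}{\kappa^2}.
$$
*Moreover, let $f_j^\star$ jump by $\delta$ at $\mu^\star$, and put $r=C_RK^\star\rho^2/(\kappa^4\delta^2)$. If the two pieces adjacent to $\mu^\star$ each have probability at least $r$, then $\hat f_j$ has a cut-point $\hat\mu$ with $|F_j(\hat\mu)-F_j(\mu^\star)|\le r$.*

Corollary 1 and Theorem 2 are proved in Appendix B.

### 3.3 Lower bounds

Take independent uniform features, $\lambda_0^\star\equiv1$ and $U=\tau=1$. For $f^\star_\infty\le1$, Assumption 1 then holds with $\Lambda=1$ and $c_Z=e^{-e}$, and $\kappa\equiv1$.

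**Theorem 3.** *(a) Let $p$ and $K\ge2$ depend on $n$. Suppose either that $p\le n^b$ and $K\le n^{1-1/b}$ for a fixed $b>1$, or that $K^2\log(pn)=o(n)$. There is $c_0>0$, depending at most on $b$, such that for large $n$ and every estimator $\check f$,*
$$
\sup_{f^\star}\ \mathbb P\Big[KL_n(f^\star,\check f)\ge c_0\frac{K\log(pn)}{n}\Big]\ge\frac12,
$$
*where the supremum is over $f^\star\in\mathcal F(1)$ with $K(f^\star)\le K$ and $f^\star_\infty\le1$.*

*(b) Use total variation, any admissible grid, any $R$, and a deterministic $\omega\in[A_0\rho,1]$. For $f^\star(x)=\mathbf 1(1/2<x_1\le1/2+\omega/16)$, with probability at least $1-5e^{-c}-o(1)$,*
$$
\hat f=0\qquad\text{and}\qquad KL_n(f^\star,\hat f)\ge\omega/C.
$$

The proof is in Appendix C. Part (a) shows that Corollary 1 has the optimal rate, including the logarithm. Part (b) shows that Corollary 1 is false for the binacox, so the change of penalty is needed.

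## 4 Conclusion

The binacox satisfies a sharp oracle inequality on grids of nearly full resolution, with a remainder that depends on the spacing of the cut-points. Interval binarsity removes this dependence and attains the minimax rate with a convex program of polynomial size.

Some limits remain. The design is random, and (5) is imposed without restriction to a cone. As in Bussy et al. (2018), the estimator is constrained to $\mathcal B(R)$, and our sharp inequality has constants exponential in $R$. The constant $A_0$ has not been optimized, and we report no numerical study. Finally, Theorem 2 locates the true cut-points but does not exclude spurious ones.

## Appendix A. Proof of Theorem 1

### A.1 Preliminary results

**Additional notation.** Let $A_i(t)=\int_0^tY_i(u)e^{f^\star(X_i)}\lambda_0^\star(u)\,du$, so that $M_i=N_i-A_i$ is a martingale. Put $\bar M=n^{-1}\sum_iM_i$ and $\xi_i=M_i(\tau)$. Let $\ell$ be $\ell_n$ with $dN_i$ replaced by $dA_i$. Then $KL_n(f^\star,f)=\ell(f)-\ell(f^\star)$.

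Directional derivatives are written $\dot\ell(g)[h]$. We also set
$$
\nu=\Lambda e^{-f^\star_\infty},\qquad V_n(h)=\min_{a\in\mathbb R}P_n[Y(\tau)(h-a)^2].
$$
The square root of $V_n$ is a seminorm.

**Two auxiliary norms.** A *monotone piece* is a step function of one feature that is monotone on some interval and zero outside it. For a function $u$ that is constant on the bins of feature $j$, let
$$
\Phi_j(u)=\inf\Big\{\sum_k\|m_k\|_n:\ u=\sum_km_k\Big\},
$$
where the sums are finite and the $m_k$ are monotone pieces constant on these bins. Clearly $\|u\|_n\le\Phi_j(u)$.

The second norm is deterministic. Let $\mathcal M$ be the set of monotone pieces $m$, of any feature, with $\|m\|_2\le1$ and $\|m\|_\infty\le1/\rho$. For an additive step function $h$, let
$$
\|h\|_{\mathcal M}=\inf\Big\{\sum_k|a_k|:\ h=\sum_ka_km_k,\ m_k\in\mathcal M\Big\}.
$$
Then $\|h\|_2\le\|h\|_{\mathcal M}$, $\|h\|_\infty\le\|h\|_{\mathcal M}/\rho$ and $\|1\|_{\mathcal M}\le1$. Suprema over these classes may be restricted to countable subclasses.

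### A.2 Lemmas

The first lemma is deterministic and contains all that we use about the penalties.

**Lemma 1.** *Let $f$ and $g$ be constant on the bins of feature $j$, with $P_nf=P_ng=0$. Let $s_j$ be the effective sparsity of $f$. For either penalty,*
$$
\Phi_j(g-f)\le8\{\Omega_j(g)-\Omega_j(f)\}+C\sqrt{s_j}\,\|g-f\|_n.
$$

The second collects pathwise properties of the loss. Part (b) is of the self-concordance type (Bach, 2010).

**Lemma 2.** *Suppose that $P_nY(\tau)>0$.*

*(a) For all $g$ and $h$, $\ |\dot\ell(g)[h]|\le C_\star e^{\operatorname{osc}(g)}P_n|h|$.*

*(b) If $\|f\|_\infty\le R$ and $\|g\|_\infty\le R$, then*
$$
\ell(f)-\ell(g)-\dot\ell(g)[f-g]\ge\frac\nu2e^{-2R}V_n(g-f),\qquad KL_n(f^\star,g)\ge\frac{\nu\,V_n(g-f^\star)}{2(1+R+f^\star_\infty)}.
$$

*(c) For all $g$ and $h$,*
$$
\big|\dot\ell(g)[h]-\dot\ell_n(g)[h]-P_n(\xi h)\big|\le\frac{2e^{\operatorname{osc}(g)}}{P_nY(\tau)}\,\sup_{t\le\tau}|\bar M(t)|\;P_n|h|.
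$$

The third controls all random quantities, on an event that does not involve the grid.

**Lemma 3.** *Fix $B>0$. With probability at least $1-5e^{-c}-e^{-nc_Z/8}$, the following statements hold together.*

*(i) $|P_nE-PE|\le(PE+\rho^2)/2$ for every set $E=\{x:x_j\in I\}$, where $j\le p$ and $I$ is an interval.*

*(ii) $P_nY(\tau)\ge c_Z/2$ and $\sup_{t\le\tau}|\bar M(t)|\le C_\star\sqrt{c/n}$.*

*(iii) $|P_n(\xi h)|\le C\rho\|h\|_{\mathcal M}$ for every additive step function $h$.*

*(iv) For every additive step function $h$ with $\|h\|_\infty\le B$,*
$$
\operatorname{Var}(h)+\min_a\|h-a\|_n^2\le C_\star\{V_n(h)+B\rho\|h\|_{\mathcal M}\}.
$$

### A.3 Proof of Theorem 1

We work on the event of Lemma 3 with $B=2R$. Fix $\beta\in\mathcal B(R)$ with $\kappa(f_\beta)>0$; other vectors give an infinite bound. Put $f=f_\beta$ and $h=\hat f-f=\sum_jh_j$, so that $\|h\|_\infty\le2R$ and $P_nh_j=0$. Let
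$$
\Phi=\sum_j\Phi_j(h_j),\qquad Q^2=\operatorname{Var}(h)+\|h\|_n^2.
$$

**Comparison of norms.** Every bin $E$ has $P_nE\ge\rho^2$, so Lemma 3(i) gives
$$
PE/3\le P_nE\le3PE.\tag{8}
$$
A monotone piece $m$ that is constant on bins therefore satisfies $\|m\|_2\le\sqrt3\|m\|_n$ and $\|m\|_\infty\le\|m\|_n/\rho$. Hence $\|h\|_{\mathcal M}\le\sqrt3\,\Phi$, and Lemma 3(iv) yields
$$
Q^2\le C_\star\{V_n(h)+R\rho\,\Phi\}.\tag{9}
$$
Since $P_nh_j=0$, (8) also gives $\|h_j\|_n^2\le3\operatorname{Var}(h_j)$. Summing Lemma 1 over $j$, then using Cauchy–Schwarz and (5), we get
$$
\Omega(\beta)-\Omega(\hat\beta)\le-\Phi/8+C\sqrt{s(\beta)}\,Q/\kappa(f).\tag{10}
$$

**Basic inequality.** We use the two-point argument, as in van de Geer (2020). Moving from $\hat\beta$ towards $\beta$ in the convex problem (3) shows that $\dot\ell_n(\hat f)[h]\le\omega\{\Omega(\beta)-\Omega(\hat\beta)\}$. By Lemma 2(b, c) and Lemma 3(ii, iii),
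$$
\begin{aligned}
\ell(\hat f)-\ell(f)+\frac\nu2e^{-2R}V_n(h)&\le\dot\ell(\hat f)[h]\\
&\le\omega\{\Omega(\beta)-\Omega(\hat\beta)\}+C\rho\,\Phi+C_\star e^{2R}\sqrt{c/n}\;Q.
\end{aligned}
$$
Choose $A_0\ge32$ so large that $C\rho\le\omega/16$. By (10), the right side is at most $-\omega\Phi/16+C_\star\sqrt{\Upsilon(\beta)}\,Q$. By (9), for any $\theta>0$,
$$
C_\star\sqrt{\Upsilon(\beta)}\,Q\le\theta\{V_n(h)+R\rho\,\Phi\}+C_\star\Upsilon(\beta)/\theta.
$$
If $\theta\le1/R$, then $\theta R\rho\le\omega/32$. Thus, for all $0<\theta\le1/R$,
$$
KL_n(f^\star,\hat f)+\Big(\frac\nu2e^{-2R}-\theta\Big)V_n(h)+\frac\omega{32}\Phi\le KL_n(f^\star,f)+\frac{C_\star\Upsilon(\beta)}\theta.\tag{11}
$$

**Choice of $\theta$.** Taking $\theta=\min(1,\nu/4)e^{-2R}$ proves (6). For (7), Lemma 2(b) and the triangle inequality give
$$
V_n(h)\le C'_\star(1+R)\{KL_n(f^\star,\hat f)+KL_n(f^\star,f)\}
$$
with $C'_\star\ge1$. Take $\theta=\varepsilon/\{3C'_\star(1+R)\}$ in (11), and use $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. $\square$

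### A.4 Proofs of the lemmas

#### A.4.1 Proof of Lemma 1

Drop the index $j$ and put $h=g-f$. Represent the bins by consecutive subintervals of $(0,1]$ of lengths $n_{j,l}/n$. Then $\|\cdot\|_n$ becomes the norm $\|\cdot\|$ of $L^2(0,1)$. A *grid interval* is a union of consecutive bins.

For either penalty we can write
$$
g=a_0+\sum_k\alpha_k\chi_k,\qquad\Omega(g)=\sum_k\alpha_kw_k,
$$
with $\alpha_k>0$ and $\chi_k=\pm\mathbf 1_{I_k}$ for grid intervals $I_k$. For interval binarsity, $w_k=\sqrt{|I_k|}$. For total variation, $I_k=(0,y_k]$ and $w_k=1$. In both cases $\|\chi_k\|\le w_k$.

If $f$ has no jump, then $f=0$. Centering gives $|a_0|\le\Omega(g)$, so $\Phi(h)\le2\Omega(g)$ and we are done. From now on $f$ has $K\ge1$ jumps, at $t_1<\dots<t_K$. Put $t_0=0$ and $t_{K+1}=1$.

We shall show that $h$ is monotone on each of $O(s)$ intervals, up to terms paid for by the penalty. For total variation this is in the spirit of Guntuboyina et al. (2020), and the function $G$ below is an interpolating vector in the sense of Ortelli and van de Geer (2021).

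*Step 1: a subgradient of small norm.* We construct a continuous function $G$, affine between consecutive $t_i$, such that
$$
G(0)=G(1)=0,\quad\int fG'=\Omega(f),\quad\|G'\|^2\le2s,\quad\delta_k:=w_k-\int\chi_kG'\ge0.\tag{12}
$$
For total variation, take $G(t_i)=-\sigma_i$. Then (12) follows from summation by parts, the definition of $s$, and $|G|\le1$.

For interval binarsity, linear programming duality gives a function $\gamma$, constant on bins, with $\int\gamma=0$, $\int f\gamma=\Omega(f)$ and $|\int_I\gamma|\le\sqrt{|I|}$ for all grid intervals $I$. Take $G(t_i)=\int_0^{t_i}\gamma$. The first two properties in (12) are immediate. Each piece contributes at most 1 to $\|G'\|^2$, which gives the third. The fourth follows from
$$
|G(y)-G(x)|\le\sqrt{y-x}\qquad(0\le x\le y\le1).\tag{13}
$$
To prove (13), restrict each of $x\le y$ to one of the segments $[t_{i-1},t_i]$. On the resulting rectangle or triangle, $|G(y)-G(x)|-\sqrt{y-x}$ is convex. It is nonpositive at the vertices, hence everywhere.

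For both penalties, (12) implies
$$
D:=\sum_k\alpha_k\delta_k=\Omega(g)-\Omega(f)-\int hG'\le\Omega(g)-\Omega(f)+\sqrt{2s}\,\|h\|.\tag{14}
$$

*Step 2: a partition.* Let $J$ be an interval, and suppose that an endpoint of $I_k$ is interior to $J$. Call $\chi_k$ *free on $J$* if $\delta_k<\frac12\sqrt{|I_k\cap J|}$, and *paid on $J$* otherwise. All remaining $\chi_k$ are constant on $J$.

We claim that $(0,1]$ has a partition $\mathcal J$ into at most $Cs$ grid intervals such that, on each $J\in\mathcal J$, the function $f$ is constant and the free terms are monotone in a common direction.

First divide $(0,1]$ at the $t_i$. For total variation, divide it also at the sign changes of $G$. For interval binarsity, let $H(z)$ be the supremum of the averages of $|G'|$ over intervals containing $z$. The Hardy–Littlewood maximal inequality gives $\|H\|^2\le C\|G'\|^2\le Cs$. So at most $Cs$ further division points ensure that every interval $J$ satisfies
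$$
\int_JH^2\le1/80.\tag{15}
$$
Finally, replace each division point that lies inside a bin by the two endpoints of that bin. Every resulting interval is a single bin or lies within an earlier interval. A single bin has no free terms, so we consider only the other intervals.

For total variation, a free term $\pm\mathbf 1_{(0,y_k]}$ has $\delta_k<1$, that is, $\pm G(y_k)>0$. Since $G$ does not change sign on $J$, the claim follows.

For interval binarsity, we first show that a term free on $J$, with support $I$, has $|I|>16|J|$. Being free implies $\int_I|G'|\ge\sqrt{|I|}/2$. If $|I|\le16|J|$, then $J$ contains an interval $J'$ of length $|I|/16$ that touches $I$. Averaging over $I\cup J'$ gives $H\ge8/(17\sqrt{|I|})$ on $J'$. Hence $\int_{J'}H^2\ge4/289$, which contradicts (15).

In particular, a free term has exactly one endpoint interior to $J$, and is monotone on $J$. Suppose that two free terms have opposite directions. We can write them as $\mathbf 1_{(0,y]}-\mathbf 1_{(0,x]}$ and $\mathbf 1_{(0,y']}-\mathbf 1_{(0,x']}$, with $y\in J$ and $x'\in J$. Let $a=|y-x|$ and $a'=|y'-x'|$ be their lengths, and $\delta,\delta'$ their values in (12).

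We exchange their endpoints, as in transport with a concave cost (McCann, 1999). By (13),
$$
\begin{aligned}
\delta+\delta'&=\sqrt a+\sqrt{a'}-\{G(y')-G(x)\}-\{G(y)-G(x')\}\\
&\ge\sqrt a+\sqrt{a'}-\sqrt{a+a'+|J|}-\sqrt{|J|}.
\end{aligned}
$$
The last expression increases with $a$ and $a'$, so it is at least $(7-\sqrt{33})\sqrt{|J|}>\sqrt{|J|}$. But two free terms have $\delta+\delta'<\sqrt{|J|}$. This contradiction proves the claim.

*Step 3: decomposition.* For $J\in\mathcal J$, Step 2 gives
$$
h\mathbf 1_J=m_J+\sum_{k\text{ paid on }J}\alpha_k\chi_k\mathbf 1_J,
$$
where $m_J$ and each $\chi_k\mathbf 1_J$ are monotone pieces constant on bins. Let $r_J=\sum_{k\text{ paid on }J}\alpha_k\|\chi_k\mathbf 1_J\|$.

A paid term has $\|\chi_k\mathbf 1_J\|\le2\delta_k$, and each term is paid on at most two intervals. Hence $\sum_Jr_J\le4D$. Since $\|m_J\|\le\|h\mathbf 1_J\|+r_J$,
$$
\Phi(h)\le\sum_{J\in\mathcal J}\big(\|h\mathbf 1_J\|+2r_J\big)\le C\sqrt s\,\|h\|+8D.
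$$
Inequality (14) completes the proof. $\square$

#### A.4.2 Proof of Lemma 2

Put $w_t(g)=e^gS_n(f^\star,t)/S_n(g,t)$. Differentiation gives
$$
\dot\ell(g)[h]=\int_0^\tau P_n\big[Y(t)\{w_t(g)-e^{f^\star}\}h\big]\lambda_0^\star(t)\,dt\tag{16}
$$
and
$$
\ddot\ell(g)[h,h]=\int_0^\tau\min_aP_n\big[Y(t)w_t(g)(h-a)^2\big]\lambda_0^\star(t)\,dt.
$$
We have $|\log w_t(g)|\le\operatorname{osc}(g)+f^\star_\infty$, which proves (a). We also have $\log w_t(g)\ge-\operatorname{osc}(g-f^\star)-f^\star_\infty$. Since $Y(t)\ge Y(\tau)$, it follows that
$$
\ddot\ell(g)[h,h]\ge\nu\,e^{-\min\{\operatorname{osc}(g),\,\operatorname{osc}(g-f^\star)\}}V_n(h).
$$
Taylor's formula gives the first inequality in (b). For the second, expand at $f^\star$, where $\dot\ell$ vanishes, and use $\int_0^1(1-u)e^{-ub}du\ge1/(2+b)$ with $b=2(R+f^\star_\infty)$.

For (c), the quantity inside the absolute value equals
$$
-\int_0^\tau\frac{P_n[Y(t)e^gh]}{S_n(g,t)}\,d\bar M(t)=-\frac1n\sum_ie^{g(X_i)}h(X_i)\int_0^{Z_i\wedge\tau}\frac{d\bar M(t)}{S_n(g,t)}.
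$$
The function $1/S_n(g,\cdot)$ is a positive nondecreasing step function. By Abel summation, each integral on the right is at most $2\sup_{t\le\tau}|\bar M(t)|/S_n(g,\tau)$ in absolute value. Finally, $e^{g(X_i)}/S_n(g,\tau)\le e^{\operatorname{osc}(g)}/P_nY(\tau)$. $\square$

#### A.4.3 Proof of Lemma 3

*Part (i).* For a fixed $E$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$
|P_nE-PE|\le\sqrt{2xPE/n}+x/(3n)\le PE/2+4x/(3n).
$$
Apply it with $x=L/4$ to the at most $pn^2$ intervals whose endpoints are population quantiles of orders $0,1/n,\dots,1$. Any interval lies between two of these (the smaller possibly empty) whose probabilities differ from its own by at most $2/n$. This adds at most $3/n\le\rho^2/6$ to the bound. So (i) fails with probability at most $2pn^2e^{-L/4}\le e^{-c}/n$.

For $m\in\mathcal M$, each set $\{m^2>t\}$ is a union of at most two intervals. Integrating (i) over $t$ gives
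$$
P_nm^2\le\tfrac32Pm^2+\rho^2\|m\|_\infty^2\le5/2.\tag{17}
$$

*Part (ii).* By Chernoff's bound, the first claim fails with probability at most $e^{-nc_Z/8}$. The martingale $n\bar M$ has jumps at most 1 and predictable variation at most $v=n\Lambda e^{f^\star_\infty}$. The martingale Bernstein inequality (van de Geer, 1995) gives
$$
\mathbb P\big(\sup_{t\le\tau}|n\bar M(t)|\ge x\big)\le2\exp\{-x^2/(2v+2x)\}.
$$
With $x=\sqrt{2vc}+2c$, and since $c\le n$, the second claim fails with probability at most $2e^{-c}$.

*Part (iii).* We have $|\xi_i|\le\max\{1,A_i(\tau)\}$. Given $X_i$, the variable $A_i(\tau)$ is stochastically dominated by a standard exponential variable. Therefore
$$
\mathbb E[\xi_i\mid X_i]=0,\qquad\mathbb P(|\xi_i|>t\mid X_i)\le e^{1-t}.\tag{18}
$$
Condition on a design satisfying (i), and order the observations along feature $j$. Let $v$ be the vector of values of the positive or negative part of some $m\in\mathcal M$ depending on that feature. After possibly reversing the order, $v$ vanishes before some index and is nonincreasing from that index on.

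There are at most $2pn$ choices of feature, direction and starting index. Fix one, relabel the starting index as 1, and pad $v$ and $\xi$ with zeros. By (17) and the definition of $\mathcal M$, we have $\sum_iv_i^2\le5n/2$ and $Lv_1^2\le n$.

Split the indices into blocks $B_0=(0,L]$ and $B_k=(2^{k-1}L,2^kL]$, of sizes $b_k\ge L$. At most $L$ blocks are needed. Let $\bar v_k$ be the first value of $v$ on $B_k$. Monotonicity gives $b_k\bar v_k^2\le2\sum_{i\in B_{k-1}}v_i^2$ for $k\ge1$, so $\sum_kb_k\bar v_k^2\le6n$.

Let $\sqrt{b_k}\,\eta_k$ be the largest absolute partial sum of the $\xi_i$ from the start of $B_k$. Abel summation and Cauchy–Schwarz give, for all such $v$ at once,
$$
\Big|\sum_i\xi_iv_i\Big|\le\sum_k\bar v_k\sqrt{b_k}\,\eta_k\le\Big(6n\sum_k\eta_k^2\Big)^{1/2}.
$$
By (18) and the maximal form of Bernstein's inequality, the independent variables $\zeta_k=\min(\eta_k^2,\sqrt L\,\eta_k)$ satisfy $\mathbb P(\zeta_k>t)\le2e^{-t/C}$. Hence $\mathbb Ee^{\zeta_k/(2C)}\le3$, and $\sum_k\zeta_k\le C'L$ with probability at least $1-e^{-L}$. Since $\eta_k^2\le\zeta_k+\zeta_k^2/L$, we then have $\sum_k\eta_k^2\le C''L$.

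A union bound shows that (i) and the inequality $\sup_{\mathcal M}|P_n(\xi m)|\le C\rho$ hold together with probability at least $1-2e^{-c}/n\ge1-e^{-c}$. This proves (iii).

*Part (iv).* We use a contraction argument familiar from additive regression; see Tan and Zhang (2019). Independent Rademacher signs $\epsilon_i$ also satisfy (18), and $\sup_{\mathcal M}|P_n(\epsilon m)|\le1/\rho$ always. The previous part therefore gives
$$
\mathbb E\sup_{m\in\mathcal M}|P_n(\epsilon m)|\le C\rho+2/(n\rho)\le C'\rho.
$$
Let $W$ be either 1 or $Y(\tau)$, and for $r>0$ put
$$
D_r=\sup\big\{|(P_n-P)(Wu^2)|:\ \|u\|_{\mathcal M}\le r,\ \|u\|_\infty\le2B\big\}.
$$
The maps $z\mapsto W_iz^2$ are $4B$-Lipschitz on $[-2B,2B]$ and vanish at 0. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb ED_r\le CBr\rho$.

The functions $Wu^2$ are bounded by $b=2Br/\rho$ and have second moment at most $v=4B^2r^2$. By the inequality of Bousquet (2002), with probability at least $1-e^{-L}$,
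$$
D_r\le2\mathbb ED_r+\sqrt{2vL/n}+CbL/n\le C'Br\rho.
$$
Apply this to both choices of $W$ and to $r=2^kB\rho$ for $0\le k\le\lceil\log_2n\rceil$. With probability at least $1-2e^{-c}$, we obtain
$$
|(P_n-P)(Wu^2)|\le CB\rho\|u\|_{\mathcal M}\qquad\text{whenever }\|u\|_\infty\le2B.\tag{19}
$$
Indeed, these radii cover the range $B\rho\le\|u\|_{\mathcal M}\le B/\rho$. Above this range, (19) holds because its left side is at most $4B^2$. Below it, enlarge $u$ by a scalar factor until $\|u\|_{\mathcal M}=B\rho$. The enlarged function is bounded by $B$, and scaling back preserves (19).

Now let $a$ attain the minimum in $V_n(h)$. Then $|a|\le B$, and $|a|\le2\|h\|_n/c_Z\le4\|h\|_{\mathcal M}/c_Z$ by (ii) and (17). Applying (19) to $h-a$ gives
$$
c_Z\operatorname{Var}(h)\le P[Y(\tau)(h-a)^2]\le V_n(h)+C_\star B\rho\|h\|_{\mathcal M}.
$$
Applying it to $h-Ph$ with $W=1$ gives $\|h-Ph\|_n^2\le\operatorname{Var}(h)+CB\rho\|h\|_{\mathcal M}$. These two bounds prove (iv). The failure probabilities sum to at most $5e^{-c}+e^{-nc_Z/8}$. $\square$

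## Appendix B. Proofs of Corollary 1 and Theorem 2

**On the approximation bias.** Let $f\in\mathcal F(R)$. On each bin, let $\tilde f_j$ take the value of $f_j$ at the right endpoint, and let $\tilde f$ be the resulting additive function. This increases neither the number of jumps nor the oscillation of any component. Centering the $\tilde f_j$ therefore gives a vector $b\in\mathcal B(R)$ with $K(f_b)\le K(f)$ and $\kappa(f_b)\ge\kappa(f)$, and $f_b-\tilde f$ is constant.

The difference $\tilde f_j-f_j$ is bounded by $\operatorname{osc}(f_j)$ and supported on at most $K(f)$ bins. On a fine grid each bin has empirical mass at most $2\rho^2$, and probability at most $6\rho^2$ by (8). Hence
$$
P_n|\tilde f-f|\le2RK(f)\rho^2,\qquad\sum_j\|\tilde f_j-f_j\|_2\le R\rho\sqrt{6K(f)}.\tag{20}
$$

**Proof of Corollary 1.** Every function on the segment from $f$ to $\tilde f$ has oscillation at most $R$. Lemma 2(a) and (20) give
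$$
KL_n(f^\star,f_b)\le KL_n(f^\star,f)+C_RK(f)\rho^2.\tag{21}
$$
Insert $b$ in (6), and use $s(b)\le K(f)$. $\square$

**Proof of Theorem 2.** Construct $b$ from $f^\star$ and put $h=\hat f-f_b$. Combining (21) with (11) for $\theta=\min(1,\nu/4)e^{-2R}$ yields
$$
KL_n(f^\star,\hat f)+V_n(h)+\rho\,\Phi\le C_RK^\star\rho^2/\kappa^2.
$$
By (9), the same bound holds for $\operatorname{Var}(h)$. By (8), $\sum_j\|h_j\|_2\le\sqrt3\,\Phi$. The first two assertions now follow from (20) and the triangle inequality.

For the last assertion, (5) gives $\operatorname{Var}(\hat f_j-f_j^\star)\le C_RK^\star\rho^2/\kappa^4$. Suppose that $\hat f_j$ has no cut-point within $F_j$-distance $r$ of $\mu^\star$. Then $\hat f_j-f_j^\star$ takes two values differing by $\delta$, each on a set of probability at least $r$. Its variance is therefore at least $r\delta^2/2$, which is impossible when the constant in $r$ is large enough. $\square$

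## Appendix C. Proof of Theorem 3

In the model of Section 3.3, all constants $C_\star$ are numerical.

### C.1 Proof of part (a)

**A family of alternatives.** Take $c=4$, so that $\rho^2\asymp\log(pn)/n$, and let $k=\lfloor K/2\rfloor$. We choose sets $E_1,\dots,E_M$, each of probability $1/m$, in one of two ways.

- Under the first condition, let $m=M=\lceil n^{1-1/(2b)}\rceil$, and let the $E_l$ divide feature 1 into equal intervals.
- Under the second, we may assume $p>n^2$, since otherwise the first holds with $b=2$. Let $m=2$, $M=p$ and $E_l=\{x_l\le1/2\}$.

In both cases $k\le M/4$ and $\log(M/k)\gtrsim L$ for large $n$. By Massart (2007, Lemma 4.10), there is a family $\Theta$ of $k$-element subsets of $\{1,\dots,M\}$, with pairwise symmetric differences of size at least $k/2$, such that $\log|\Theta|\ge0.23\,k\log(M/k)\gtrsim kL$.

For a small fixed $\epsilon>0$, put
$$
f_\theta=a\sum_{l\in\theta}(\mathbf 1_{E_l}-1/m),\qquad a=\epsilon\rho\sqrt m.
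$$
Let $B=a$ in the first construction and $B=ka$ in the second. In both, $B\to0$ and $m\rho^2\to0$. The number $B$ bounds $\|f_\theta\|_\infty$, $\|f_\theta-f_{\theta'}\|_\infty$ and the sum of the oscillations of the components of $f_\theta$. So every $f_\theta$ belongs to the class in the theorem for large $n$.

For $\theta\ne\theta'$, direct calculation gives
$$
Pf_\theta^2\le k\epsilon^2\rho^2,\qquad\operatorname{Var}(f_\theta-f_{\theta'})\ge k\epsilon^2\rho^2/4,\qquad\|f_\theta-f_{\theta'}\|_{\mathcal M}\le2k\epsilon\rho.
$$
The last bound uses $\sqrt m\,\mathbf 1_{E_l}\in\mathcal M$. Since $B\to0$, Lemma 3(ii, iv) shows that under each alternative, with probability at least $0.9$ for large $n$,
$$
P_nY(1)\ge c_Z/2\qquad\text{and}\qquad\min_{\theta\ne\theta'}V_n(f_\theta-f_{\theta'})\ge k\epsilon^2\rho^2/C.\tag{22}
$$

**Reduction to testing.** Let $\pi_t(f)=Y(t)e^f/S_n(f,t)$, a probability density with respect to $P_n$ (set to zero if the risk set is empty). Define the observable pseudometric
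$$
\mathsf d^2(f,g)=\int_0^1P_n\big(\sqrt{\pi_t(f)}-\sqrt{\pi_t(g)}\big)^2dt.
$$
The Kullback–Leibler divergence dominates the squared Hellinger distance. So on (22), $KL_n(f_\theta,g)\ge\mathsf d^2(f_\theta,g)/C$ for every $g$.

If $f$ and $g$ are bounded by 1, both densities are at least $e^{-2}$ on the risk set, and their log ratio is $f-g$ plus a constant. Hence $\mathsf d^2(f,g)\ge V_n(f-g)/(4e^2)$.

Let $\hat\theta$ minimize $\mathsf d(\check f,f_\theta)$ over $\Theta$. If (22) holds and $\hat\theta\neq\theta$, the triangle inequality gives $KL_n(f_\theta,\check f)\ge k\epsilon^2\rho^2/C$.

**Fano's inequality.** The divergence between the laws of the sample under $f_\theta$ and under 0 is
$$
nP\big[(1-\exp(-e^{f_\theta}))(e^{-f_\theta}+f_\theta-1)\big]\le nPf_\theta^2\le\epsilon^2kL.
$$
By Fano's inequality, some $\theta$ satisfies
$$
\mathbb P_\theta(\hat\theta\ne\theta)\ge1-\frac{\epsilon^2kL+\log2}{\log|\Theta|}.
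$$
This is at least $0.8$ for small $\epsilon$ and large $n$. Intersecting with (22) proves (a). $\square$

### C.2 Proof of part (b)

Let $\delta=\omega/16$, so that $\delta\ge\rho\ge\rho^2$. On the event of Lemma 3, part (i) gives $P_nf^\star\le2\delta$. Let $h=f_\beta$ with $\beta\in\mathcal B(R)$. Centering gives $\|h\|_\infty\le\Omega(\beta)$. Since $w_t(0)$ is the average of $e^{f^\star}$ over the risk set, (16) yields
$$
|\dot\ell(0)[h]|\le2P_n(e^{f^\star}-1)\,\|h\|_\infty\le8\delta\,\Omega(\beta)=\omega\,\Omega(\beta)/2.
$$
Lemma 1 with $f=0$ and (8) give $\|h\|_{\mathcal M}\le C\Omega(\beta)$. By Lemma 2(c) and Lemma 3(ii, iii),
$$
|\dot\ell_n(0)[h]-\dot\ell(0)[h]|\le C\rho\,\Omega(\beta)\le\omega\,\Omega(\beta)/4,
$$
provided the numerical constant $A_0$ is large enough, which we may assume. Convexity now gives
$$
\ell_n(f_\beta)+\omega\,\Omega(\beta)\ge\ell_n(0)+\omega\,\Omega(\beta)/4.
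$$
Since $\Omega$ is positive on $\mathcal B(R)\setminus\{0\}$, we conclude that $\hat\beta=0$.

Let $u_1$ and $u_0$ be the proportions of observations that are at risk at time 1 and have $f^\star=1$ and $f^\star=0$, respectively. As $n\delta\ge\sqrt n$, Chernoff's bound shows that both exceed $c_Z\delta/2$ with probability $1-o(1)$. Then $V_n(f^\star)=u_0u_1/(u_0+u_1)\ge c_Z\delta/4$. Lemma 2(b), applied to $g=0$ with radius 1, gives $KL_n(f^\star,0)\ge\omega/C$. $\square$
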